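# ON THE RANGE OF THE GENERALIZED VARIANCE OF THE TRANSFORMATION AND RE-TRANSFORMATION MEDIAN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Under elliptic symmetry, the conditional asymptotic generalized variance of the affine equivariant median of Chakraborty and Chaudhuri (1996) is proportional to a factor $\det V$ determined by the co-ordinate system, and they proved that $\det V\ge 1$. We study $\det V$ in dimension $d$ when the squared volume $\Delta\in(0,1)$ of the normalized co-ordinate system is prescribed. The maximum is found for all $d$ and $\Delta$. The minimum is found exactly when $\Delta\ge(0.7)^{d-1}(0.3d+0.7)$, and within a factor $\sqrt d$ otherwise. The exact extrema are attained only by equiangular systems. For every $\Delta$, we also determine the set of values that $\det V$ takes as the dimension varies. In particular $\det V\ge\Delta^{-(1-2/\pi)}$, and no larger exponent is valid in all dimensions.

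*Key words and phrases.* Affine equivariance, arcsine law, determinantal inequality, equicorrelation matrix, generalized variance.

## 1. INTRODUCTION

The efficiency of a vector of co-ordinatewise medians depends on the co-ordinate system. Bickel [2] showed that, in terms of generalized variance, it can be arbitrarily small even for normal data. Chakraborty and Chaudhuri [4] obtained an affine equivariant estimate by taking the medians in a co-ordinate system formed from $d+1$ observations. Their method was later studied in an adaptive form [5], and was applied to the spatial median (Chakraborty, Chaudhuri and Oja [6]) and to regression (Chakraborty [3]).

For elliptically symmetric data, the co-ordinate system enters the generalized variance through a ratio $\det V=\det D/\det P$. Here $P=(p_{ij})$ is a correlation matrix and $D$ has entries $(2/\pi)\sin^{-1}p_{ij}$. Theorem 3.2 of [4], on which the adaptive choice of co-ordinates rests, states that $\det D\ge\det P$, with equality if $P=I$. It shows that orthogonal systems are optimal, but does not measure the loss incurred by any other system.

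Several related matrix results are known. Since $D$ is the entrywise product of $P$ and another correlation matrix, the inequality of [4] also follows from that of Oppenheim [11]. Chen [7] refined Oppenheim's inequality using the leading principal minors of both factors. Olkin [10] and Gao, Kirillova and Tong [8] compared $\det P$ itself with determinants of equicorrelation matrices. Hansen [9] recently studied the volume and shape of the set of all matrices $D$. We are not aware of an earlier determination, for $d\ge3$, of the extreme values of $\det D$ when $\det P$ is given. That problem is the subject of this note.

Section 2 recalls the estimate and its limiting distribution. Section 3 gives the exact maximum in each dimension, the exact minimum when $\det P$ is above an exponentially small threshold, and the exact range over all dimensions for every value of $\det P$. It also discusses the consequences for choosing co-ordinates. The proofs are in the Appendix.

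## 2. THE MEDIAN AND THE VOLUME OF ITS CO-ORDINATE SYSTEM

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, $d\ge2$, with density
$$(\det\Sigma)^{-1/2}h\{(x-\theta)^T\Sigma^{-1}(x-\theta)\}.$$
Fix a set of indices $\alpha=\{i_0,\dots,i_d\}$, and let $\mathbf X$ be the matrix with columns $X_{i_k}-X_{i_0}$, $1\le k\le d$. The estimate of [4] is $\hat\theta_n=\mathbf X\hat\phi_n$, where $\hat\phi_n$ is the co-ordinatewise median of the points $\mathbf X^{-1}X_i$, $i\notin\alpha$.

Let $J$ be obtained by scaling the rows of $(\Sigma^{-1/2}\mathbf X)^{-1}$ to unit length. Put
$$a=2/\pi,\qquad f(x)=a\sin^{-1}x,$$
$$P=JJ^T,\qquad D=f[P],\qquad V=J^{-1}D(J^T)^{-1},$$
where square brackets mean that a function is applied to each entry.

**Fact 2.1** ([4, Theorem 3.1]). *Suppose that the univariate marginal $g$ of $h(x^Tx)$ is differentiable and positive at zero. Conditionally on the $X_i$ with $i\in\alpha$, the vector $\sqrt n(\hat\theta_n-\theta)$ is asymptotically normal with mean zero and dispersion matrix $c\,\Sigma^{1/2}V\Sigma^{1/2}$, where $c=\{2g(0)\}^{-2}$.*

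The conditional asymptotic generalized variance is therefore
$$(c/n)^d(\det\Sigma)(\det V),\qquad \det V=\frac{\det D}{\Delta},\qquad \Delta=\det P .$$
The number $\Delta$ is the squared volume spanned by the rows of $J$. By Hadamard's inequality $\Delta\le1$, with equality only if $J$ is orthogonal. All correlation matrices below are positive definite. Every such matrix $P$ comes from some nonsingular $\mathbf X$, for instance $\mathbf X=\Sigma^{1/2}P^{-1/2}$.

Let $E_d(x)$ be the $d\times d$ matrix with unit diagonal and all other entries equal to $x$. Its determinant is
$$e_d(x)=(1-x)^{d-1}\{1+(d-1)x\}.$$
For $0<\Delta<1$, the equation $e_d(x)=\Delta$ has one root $\rho_-$ in $(-1/(d-1),0)$ and one root $\rho_+$ in $(0,1)$. We write $P\cong E_d(x)$ if $P$ is obtained from $E_d(x)$ by changing the signs of some rows and the corresponding columns. This means that the rows of $J$, after some are reversed, all make the same angle with one another. In that case $\det D=e_d(f(x))$.

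## 3. THE RANGE OF THE ASYMPTOTIC GENERALIZED VARIANCE

**3.1. Extremal co-ordinate systems.** We first fix the dimension. Put
$$\Delta_d=e_d(0.3)=(0.7)^{d-1}(0.3d+0.7).$$
This sequence decreases to zero exponentially. For example, $\Delta_3=0.784$, $\Delta_{10}<0.15$ and $\Delta_{20}<0.008$.

**Theorem 3.1.** *Let $d\ge2$, let $P$ be a $d\times d$ correlation matrix with determinant $\Delta\in(0,1)$, and let $D=f[P]$.*

(i) *We have $\det D\le e_d(f(\rho_-))$, with equality if and only if $P\cong E_d(\rho_-)$.*

(ii) *If $\Delta\ge\Delta_d$, then $\det D\ge e_d(f(\rho_+))$, with equality if and only if $P\cong E_d(\rho_+)$.*

(iii) *For every $\Delta$,*
$$\det D\ \ge\ \big\{1-f(1-\Delta^{1/(d-1)})\big\}^{d-1}\ \ge\ d^{-1/2}e_d(f(\rho_+)).$$

Some restriction is necessary in (ii). For $d=3$ and $\Delta\to0$, a matrix with just one correlated pair has $\det D\sim(4/\pi)\sqrt\Delta$. This is smaller than $e_3(f(\rho_+))\sim(8\sqrt3/\pi^2)\sqrt\Delta$. We do not claim that $\Delta_d$ is the best threshold. Below it, (iii) determines the minimum in dimension $d$ only within a factor $\sqrt d$.

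When the dimension is allowed to vary, no restriction on $\Delta$ is needed.

**Theorem 3.2.** *Let $0<\Delta<1$, and let $\beta_-<0<\beta_+$ be the two roots of $(1+\beta)e^{-\beta}=\Delta$. As $P$ ranges over the correlation matrices of all orders with determinant $\Delta$, the values of $\det V$ are exactly the numbers satisfying*
$$\frac{(1+a\beta_+)e^{-a\beta_+}}{\Delta}\ <\ \det V\ <\ \frac{(1+a\beta_-)e^{-a\beta_-}}{\Delta}.$$

For example, if $\Delta=1/2$, then $1.42<\det V<1.67$ in every dimension, whereas [4] gives $\det V\ge1$.

**Corollary 3.3.** *For every $d\ge2$ and every $P\ne I$,*
$$\Delta^{-(1-2/\pi)}<\det V<\Delta^{-1}.$$
*The number $1-2/\pi$ cannot be replaced by a larger constant independent of $d$.*

**3.2. Consequences for the choice of $\alpha$.** The adaptive rule of [4] replaces $\Sigma$ by a positive definite estimate and minimizes $\det V$ over $(\alpha,i_0)$. Our inequalities are deterministic, so they apply to this criterion as well. The two remarks below concern the criterion, and not the limiting distribution of the estimate after selection.

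First, a good value of the criterion forces near orthogonality, uniformly in the dimension. Indeed, Corollary 3.3 gives
$$\Delta\ge(\det V)^{-\pi/(\pi-2)}.$$

Second, one may simply maximize the volume. Suppose that $(\Delta^\circ,V^\circ)$ belongs to the candidate of largest volume, and $(\Delta,V)$ to any other candidate. Then
$$\log\det V^\circ\le-\log\Delta^\circ\le-\log\Delta\le\frac{\pi}{\pi-2}\log\det V .$$
Thus this rule minimizes $\log\det V$ within a factor $2.76$, for any data set in any dimension.

## 4. APPENDIX: THE PROOFS

We write $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|^2=\langle A,A\rangle$ for symmetric matrices. Two classical results will be used.

**Fact 4.1.** (a) (Sheppard [12].) *If $Z,Z'$ are jointly normal with zero means, unit variances and correlation $r$, then $E(\operatorname{sgn}Z\operatorname{sgn}Z')=f(r)$.*

(b) (Berwald [1].) *If $\psi$ is nonnegative, continuous and concave on $[0,1]$, then $\{(p+1)\int_0^1\psi^p\}^{1/p}$ is nonincreasing in $p>0$.*

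If the $d-1$ smallest eigenvalues of a correlation matrix $P\neq I$ coincide, then $P=mI+vv^T$ for a scalar $m$ and a vector $v$. The unit diagonal forces the $|v_i|$ to be equal, so $P\cong E_d(\rho_+)$. In the same way, $P\cong E_d(\rho_-)$ if the $d-1$ largest eigenvalues coincide. The next Lemma is of a standard kind, and part (b) is contained in [8, Corollary 1.2].

**Lemma 4.2.** *Let $P$ be a correlation matrix of order $d\ge3$ with determinant $\Delta<1$. Then*

(a) $\operatorname{tr}P^{-1}>\operatorname{tr}E_d(\rho_+)^{-1}$ *unless* $P\cong E_d(\rho_+)$;

(b) $\sum_{i\ne j}p_{ij}^2\ge d(d-1)\rho_-^2$.

*Proof.* The positive vectors with sum $d$ and product $\Delta$ form a compact set. Take three co-ordinates $\lambda_1\le\lambda_2\le\lambda_3$ of such a vector, put $p(x)=\prod_{i=1}^3(x-\lambda_i)$, and let $\varepsilon>0$ be small.

If $\lambda_1<\lambda_2$, then $p(x)-\varepsilon x$ alternates in sign at $0$, $(\lambda_1+\lambda_2)/2$, $\lambda_2$, $\infty$. It therefore has three positive roots, with the same sum and product as before and a smaller sum of reciprocals. Hence the $d-1$ smallest co-ordinates coincide at any minimizer of $\sum\lambda_i^{-1}$. This proves (a).

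If $\lambda_2<\lambda_3$, then $p(x)+\varepsilon x$ alternates in sign at $0$, $\lambda_2$, $(\lambda_2+\lambda_3)/2$, $\infty$, and its roots have a smaller sum of squares. Hence the $d-1$ largest co-ordinates coincide at any minimizer of $\sum\lambda_i^2$. This proves (b). $\square$

For $x=\cos\delta\in[0,1)$ and $t\ge0$, define
$$\gamma(x)=\frac{(1-x)f'(x)}{1-f(x)}=\frac{\tan(\delta/2)}{\delta},\qquad G(t)=-\log\{1-f(1-e^{-t})\}.$$
The function $\gamma$ decreases from $a$ to $1/2$, and $G'(t)=\gamma(1-e^{-t})$. So $G$ is concave and $G'>1/2$.

As in [4], we view $D$ as the correlation matrix of the signs of a normal vector and factor its determinant by successive regressions. The maximal correlation bound used there is replaced by an exact conditional variance. The resulting product is analogous to the bound of Chen [7].

**Lemma 4.3.** *Let $(Y,Z_1,\dots,Z_N)$ be normal with zero means, unit variances and a correlation matrix of determinant $y>0$. Let $s_k=\operatorname{sgn}Z_k$, and let $H$ be a square integrable function of $Y$. The Gram determinant of $H,s_1,\dots,s_N$ in $L^2$ is at least*
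$$E(H^2)\,\{1-f(1-y^{1/N})\}^N.$$

*Proof.* Let $\mathcal F_k$ be generated by $Y,Z_1,\dots,Z_{k-1}$, and put $1-r_k=\operatorname{Var}(Z_k\mid\mathcal F_k)$. Then $\prod(1-r_k)=y$. Two copies of $Z_k$ that are conditionally independent given $\mathcal F_k$ are jointly normal with correlation $r_k$. By Fact 4.1(a),
$$E\big[\{E(s_k\mid\mathcal F_k)\}^2\big]=f(r_k).$$
The variables $H,s_1,\dots,s_{k-1}$ are $\mathcal F_k$-measurable, so the squared distance from $s_k$ to their span is at least $1-f(r_k)$. The Gram determinant is thus at least
$$E(H^2)\prod_k\{1-f(r_k)\}=E(H^2)\exp\Big\{-\sum_kG(-\log(1-r_k))\Big\}.$$
Jensen's inequality for $G$ gives the result. $\square$

*Proof of Theorem 3.1(iii).* Put $N=d-1$. For the first inequality, apply Lemma 4.3 to a normal vector with correlation matrix $P$, taking $H=\operatorname{sgn}Y$.

For the second, put $t=-\log(1-\rho_+)$ and $\lambda=1+N\rho_+\le d$, so that $Nt=-\log\Delta+\log\lambda$. Since $f(\rho_+)\le\rho_+$ and $G'>1/2$,
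$$e_d(f(\rho_+))\le\lambda e^{-NG(t)}\le\lambda^{1/2}\exp\{-NG(-N^{-1}\log\Delta)\}.$$
The last exponential is the middle term in (iii). $\square$

To obtain the exact minimum, we let $Y$ be an auxiliary variable. In the equicorrelated case it will be the common factor.

**Lemma 4.4.** *Let $P'$ and $D'$ be the leading blocks of order $N=d-1$ of $P$ and $D$, and put $\Delta'=\det P'$. If $0<y<\Delta<\Delta'$ and $z=(\Delta'-\Delta)/(\Delta'-y)$, then*
$$\det D\ge\{1-f(z)\}\det D'+f(z)\{1-f(1-y^{1/N})\}^N.$$

*Proof.* Let $\mathbf p$ consist of the first $N$ entries of the last column of $P$, so that $\mathbf p^T(P')^{-1}\mathbf p=1-\Delta/\Delta'$. Border $P'$ by $\mathbf p/\sqrt z$ and a diagonal entry $1$. The resulting matrix has determinant $\Delta'-(\Delta'-\Delta)/z=y>0$, so it is the correlation matrix of a normal vector $(Z_1,\dots,Z_N,Y)$.

Put $Z_d=\sqrt z\,Y+\sqrt{1-z}\,Y'$, where $Y'$ is standard normal and independent of this vector. Then $(Z_1,\dots,Z_d)$ has correlation matrix $P$. The variable $H=E(\operatorname{sgn}Z_d\mid Y)$ satisfies $E(H^2)=f(z)$ and $E(Hs_k)=f(p_{kd})$ for $k\le N$. With $\mathbf b=f[\mathbf p]$, the Gram determinant of $H,s_1,\dots,s_N$ therefore equals
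$$\det D'\,\{f(z)-\mathbf b^T(D')^{-1}\mathbf b\}=\det D-\{1-f(z)\}\det D'.$$
Now apply Lemma 4.3. $\square$

**Lemma 4.5.** *For $N\ge2$, put*
$$R(s,x)=\frac{e_N(s)-(1-x)^N}{Nx(1-x)^{N-1}}.$$
*If $0\le\sigma<\rho\le0.3$, then $R(\sigma,\rho)$ and $R(f(\sigma),f(\rho))$ exceed $1$, and*
$$R(f(\sigma),f(\rho))^2>1+2\gamma(\rho)\{R(\sigma,\rho)-1\}.$$

*Proof.* Write $\tau=f(\rho)$, $\gamma_0=\gamma(\rho)$ and
$$v(x)=(N-1)\log\frac{1-x}{1-\rho}.$$
Let $U$ be uniform on $[0,1]$ and put $\xi=v(\max(\sigma,\rho U))$. For $\sigma<x<\rho$ we have $Pr\{\xi>v(x)\}=x/\rho$. Hence, for $\kappa>0$,
$$Ee^{\kappa\xi}=1+\kappa\int_\sigma^\rho\frac x\rho\,e^{\kappa v(x)}\,\frac{N-1}{1-x}\,dx.\tag{1}$$
Since $R(x,x)=1$ and $e_N'(s)=-N(N-1)s(1-s)^{N-2}$, we get $R(\sigma,\rho)=Ee^\xi$. The substitution $s=f(x)$ likewise gives
$$R(f(\sigma),\tau)=1+\int_\sigma^\rho\frac{f(x)\gamma(x)}{\tau}\Big\{\frac{1-f(x)}{1-\tau}\Big\}^{N-1}\frac{N-1}{1-x}\,dx.\tag{2}$$

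By concavity of $G$, the power in (2) is at least $e^{\gamma_0v(x)}$. Also, $f(x)\gamma(x)/x$ decreases on $(0,0.3]$, because its logarithmic derivative is
$$\Big\{\frac{f'(x)}{f(x)}-\frac1x\Big\}+\frac{f'(x)}{1-f(x)}-\frac1{1-x^2}\ \le\ \frac{(1-x^2)^{-1/2}-1}{x}+\frac{1}{\sqrt{1-x^2}\,\cos^{-1}x}-1 .$$
The first two terms on the right increase with $x$, and at $x=0.3$ they are less than $0.17$ and $0.83$. Thus $f(x)\gamma(x)/\tau\ge\gamma_0x/\rho$ in (2). Comparing with (1),
$$R(f(\sigma),\tau)\ge Ee^{\gamma_0\xi}.\tag{3}$$

The variable $\xi$ is a nonnegative concave function of $U$ and is not identically zero. By Fact 4.1(b), its moments $m_k>0$ satisfy
$$(i+1)m_i\,(k-i+1)m_{k-i}\ge(k+1)m_k\qquad(0\le i\le k).$$
If $\xi'$ is an independent copy of $\xi$, it follows that
$$E(\xi+\xi')^k\ge m_k\sum_{i=0}^k\binom ki\frac{k+1}{(i+1)(k-i+1)}=2b_km_k,\qquad b_k=\frac{2^{k+1}-1}{k+2}.$$

Now $1/\gamma_0\le1/\gamma(0.3)=\sqrt{13/7}\,\cos^{-1}(0.3)<1.726$. We have $b_1=1$, and the numbers $b_2=7/4$, $b_3=3$, $b_4=31/6$, $b_5=9$ each exceed $(1.726)^{k-1}$. For $k\ge5$, we have $b_{k+1}/b_k>2(k+2)/(k+3)\ge7/4$. So $b_k\gamma_0^{k-1}>1$ for all $k\ge2$, and
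$$(Ee^{\gamma_0\xi})^2\ge1+2\gamma_0\sum_{k\ge1}\frac{b_k\gamma_0^{k-1}m_k}{k!}>1+2\gamma_0(Ee^\xi-1).$$
Together with (3), this proves the Lemma. $\square$

*Proof of Theorem 3.1(ii).* We use induction on $d$. For $d=2$, every $P$ satisfies $P\cong E_2(\rho_+)$. Let $d=N+1\ge3$, $\rho=\rho_+\le0.3$ and $\tau=f(\rho)$. We must prove strict inequality when $P\not\cong E_d(\rho)$.

The diagonal entries of $E_d(\rho)^{-1}$ all equal $e_N(\rho)/\Delta$. By Lemma 4.2(a), some diagonal entry of $P^{-1}$ is larger, and we may assume it is the last one. Then $\Delta'>e_N(\rho)>\Delta$, so $\Delta'=e_N(\sigma)$ for some $0\le\sigma<\rho$. The induction hypothesis gives $\det D'\ge e_N(f(\sigma))$. (If $\sigma=0$, then $P'=I$ and this is trivial.)

Apply Lemma 4.4 with $y=(1-\rho)^N$. Since $\Delta-y=N\rho y$, we have $1-z=(1-\rho)/R(\sigma,\rho)$, and
$$\det D-(1-\tau)^N\ge\{1-f(z)\}\,N\tau(1-\tau)^{N-1}R(f(\sigma),\tau).\tag{4}$$

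The function $\Phi(M)=\{1-f(1-1/M)\}^{-2}$ is concave for $M\ge1$. To see this, write $1-1/M=\cos\delta$, so that $\delta$ decreases as $M$ increases. Then $\Phi'(M)$ is a positive constant times $(1-\cos\delta)^2/(\delta^3\sin\delta)$. The logarithmic derivative of this expression in $\delta$ is $(2+\cos\delta)/\sin\delta-3/\delta$. It is nonnegative, since $\delta-3\sin\delta/(2+\cos\delta)$ vanishes at zero and has derivative $(1-\cos\delta)^2/(2+\cos\delta)^2$.

We also have $M\Phi'(M)/\Phi(M)=2\gamma(1-1/M)$. The tangent line to $\Phi$ at $M=1/(1-\rho)$ and Lemma 4.5 now give
$$\Big\{\frac{1-\tau}{1-f(z)}\Big\}^2\le1+2\gamma(\rho)\{R(\sigma,\rho)-1\}<R(f(\sigma),\tau)^2.$$
Substituting in (4), we obtain $\det D>(1-\tau)^N(1+N\tau)=e_d(\tau)$. $\square$

The upper bound requires the following inequality for eigenvalues.

**Lemma 4.6.** *Let $C\ne I$ be a correlation matrix of order $d\ge3$. Define $\sigma\in(0,1/(d-1))$ by $\det C=e_d(-\sigma)$, and put*
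$$K=C^{-1},\qquad T=\operatorname{tr}K-d,\qquad T_0=\operatorname{tr}E_d(-\sigma)^{-1}-d,$$
$$S_1=\|C-I\|,\qquad S_2=\|K-d^{-1}(\operatorname{tr}K)I\|.$$
*Then $T+S_1S_2\le2T_0$, with strict inequality unless $C\cong E_d(-\sigma)$.*

*Proof.* For $0<q<1$ put $m=d/(d-1+q)$. The vectors $(mq,m,\dots,m)$ are the spectra of the correlation matrices $E_d(x)$ with $x<0$. For such a matrix, minus the log determinant and the value of $T$ are
$$L(q)=-\log(qm^d),\qquad T_*(q)=\frac{(d-1)(1-q)^2}{dq}.$$
Both decrease in $q$, and differentiation gives
$$\frac{dT_*}{dL}=\frac{1+q}{mq}=(1+q)m^{d-1}e^L.\tag{5}$$
The factor $(1+q)m^{d-1}$ is nonincreasing in $q$, and hence nondecreasing in $L$.

Choose $q$ so that $mq$ is the smallest eigenvalue of $C$, and write $T_*=T_*(q)$. The other eigenvalues are $m(1+z_i)$, $2\le i\le d$, where $\sum z_i=0$ and $1+z_i\ge q$. Thus
$$-\log\det C=L(q)+\ell,\qquad \ell=\sum\{z_i-\log(1+z_i)\}\ge0.$$
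Integrating (5) from $L(q)$ to $L(q)+\ell$, we get
$$T_0\ge T_*+\frac{1+q}{mq}(e^\ell-1).\tag{6}$$

Let $Q_1=\sum z_i^2$. Let $Q_2$ be the sum of squared deviations of the numbers $1/(1+z_i)$ from their mean, which lies in $[1,1/q]$. Separating the smallest eigenvalue from the others, we find
$$T=T_*+\frac1m\sum\frac{z_i^2}{1+z_i},\qquad S_1^2=m^2(qT_*+Q_1),\qquad S_2^2\le m^{-2}(T_*/q+Q_2).$$
Hence
$$S_1S_2\le\{(T_*+Q_1/q)(T_*+qQ_2)\}^{1/2}\le T_*+\tfrac12(Q_1/q+qQ_2).$$
If all $z_i$ vanish, then $C\cong E_d(-\sigma)$ and the result follows. Otherwise, by (6), it suffices to show that
$$\frac1m\sum\frac{z_i^2}{1+z_i}+\frac{Q_1}{2q}+\frac{qQ_2}{2}<\frac{2(1+q)}{mq}(e^\ell-1).\tag{7}$$

Suppose first that $d=3$. Write $z_2=-z_3=z$ and $b=1-z^2\in[q,1]$. Then $e^\ell-1=z^2/b$, $\sum z_i^2/(1+z_i)=2z^2/b$, $Q_1=2z^2$ and $Q_2=2z^2/b^2$. So (7) reduces to $b+q^2/b<2/m$. This holds because
$$b+q^2/b\le1+q<(4+2q)/3=2/m.$$

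Now suppose that $d\ge4$, and put $\varphi(z)=2(e^z-1-z)/z^2$, with $\varphi(0)=1$. We have
$$Q_2\le\sum\frac{z_i^2}{(1+z_i)^2},\qquad e^\ell-1\ge\sum\Big(\frac{e^{z_i}}{1+z_i}-1\Big)=\sum\frac{z_i^2\varphi(z_i)}{2(1+z_i)}.$$
Thus (7) follows term by term if, for all nonzero $z\ge q-1$,
$$\frac12\Big(1+z+\frac{q^2}{1+z}\Big)<\frac1m\{(1+q)\varphi(z)-q\}.$$
Since $q^2/(1+z)\le q$ and $1/m\ge(3+q)/4$, it is enough to prove
$$\frac{1+z+q}2<\frac{3+q}4\{(1+q)\varphi(z)-q\}.\tag{8}$$

If $z<0$, put $\varepsilon=1-q\ge-z$. As $\varphi(z)\ge1+z/3$, the right side of (8) is at least
$$(1-\varepsilon/4)(1+2z/3)\ge1-\varepsilon/4+2z/3.$$
The last expression exceeds the left side by $\varepsilon/4+z/6>0$.

If $z>0$, then $\varphi(z)>1+z/3+z^2/12$, and the right side of (8) is at least $\frac34\varphi+q(\varphi-\frac34)$. The difference between this and the left side is affine in $q$. It exceeds $(2-z)^2/16$ at $q=0$ and $z/12$ at $q=1$, so it is positive. $\square$

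*Proof of Theorem 3.1(i).* The case $d=2$ is again trivial. Let $d\ge3$, $\rho=-\rho_-$ and $\tau=f(\rho)$. We assume that $\det D\ge e_d(-\tau)$ and show that $P\cong E_d(-\rho)$. This proves both assertions.

We first bound the entries of $P$. Since $\rho<1/(d-1)\le1/2$, and $f$ is convex on $[0,1]$ with $f(1/2)=1/3$, we have $(d-1)\tau<2/3$. By the inequalities of Fischer, Hadamard and Bernoulli, for $i\ne j$,
$$1-f(p_{ij})^2\ge\det D\ge e_d(-\tau)\ge1-(d-1)^2\tau^2>5/9.$$
Hence $|f(p_{ij})|<2/3$, that is,
$$p_{ij}^2<3/4\qquad(i\ne j).\tag{9}$$

Next we join $D$ to $P$. Put $f_0=f$ and, for $0<u\le1$,
$$f_u(x)=\frac{\sin(u\sin^{-1}x)}{\sin(u\pi/2)},\qquad C_u=f_u[P].$$
(Without the normalizing denominator, the same off-diagonal entries occur in the star-shapedness result of Hansen [9, Proposition 3].) The classical expansion
$$\sin(u\sin^{-1}x)=\sum_{k\ge0}\frac{u\prod_{j=1}^k\{(2j-1)^2-u^2\}}{(2k+1)!}\,x^{2k+1}$$
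shows that $f_u$ is an odd power series with nonnegative coefficients summing to one, and with a positive linear term. The same is true of $f_0$. Therefore $|f_u(x)|\le|x|$, and $C_u$ is a positive definite correlation matrix by the Schur product theorem. The path is continuous, $C_0=D$, $C_1=P$, and $C_u\ne I$ throughout.

Define $\sigma(u)\in(0,1/(d-1))$ and $r(u)\in(0,1)$ by
$$\det C_u=e_d(-\sigma(u)),\qquad f_u(r(u))=\sigma(u).$$
These functions are continuous on $[0,1]$ and differentiable on $(0,1)$. Our assumption says that
$$r(0)\le\rho=r(1).\tag{10}$$

Fix $u\in(0,1)$, and write $s=\sin(u\pi/2)$ and $\sigma=\sigma(u)$. Differentiation gives $\partial_uf_u(x)=w(f_u(x))$, where
$$w(y)=\frac{\sqrt{1-s^2y^2}\,\sin^{-1}(sy)}{us}-\frac\pi2\cot\Big(\frac{u\pi}2\Big)y.$$
The function $\sqrt{1-x^2}\sin^{-1}x$ has derivative $1-x(1-x^2)^{-1/2}\sin^{-1}x$, so its Taylor coefficients of odd order at least three are negative. Also $w(1)=0$, because $f_u(1)=1$ for all $u$. It follows that
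$$w(y)=y\,\omega(y^2),\qquad\omega(t)=\sum_{j\ge1}c_j(1-t^j),\qquad c_j>0.$$

Put $t_0=\sigma^2<1/4$ and $\omega_0=\omega(t_0)>0$. Consider
$$\Lambda(t)=t(1-t)\cdot\frac{\omega(t)}{1-t}\cdot\frac{\omega_0-\omega(t)}{t-t_0},$$
extended by continuity at $t_0$. By the series for $\omega$, the last two factors are positive and nondecreasing. For $0\le t\le3/4$, the difference
$$t(1-t)-t_0(1-t_0)=(t-t_0)(1-t-t_0)$$
has the sign of $t-t_0$. The same is then true of $\Lambda(t)-\Lambda(t_0)$, and so
$$t\,\omega(t)\{\omega_0-\omega(t)\}\ge\Lambda(t_0)(t-t_0)\qquad(0\le t\le3/4).\tag{11}$$

Let $A=C_u-I$ and $W=dC_u/du=w[C_u]$. Both have zero diagonal. By (9), we may sum (11) over the squared off-diagonal entries of $C_u$. Lemma 4.2(b) then gives
$$\omega_0\langle W,A\rangle-\|W\|^2\ge\Lambda(t_0)\{\|A\|^2-d(d-1)\sigma^2\}\ge0.$$
Equivalently, $\|W-\tfrac12\omega_0A\|\le\tfrac12\omega_0\|A\|$.

Now use the notation of Lemma 4.6 with $C=C_u$. Since $-\langle K,A\rangle=T$ and $W-\frac12\omega_0A$ has trace zero, the Cauchy–Schwarz inequality and that Lemma give
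$$-\frac{d}{du}\log\det C_u=-\langle K,W\rangle=\frac{\omega_0T}{2}-\Big\langle K-\frac{\operatorname{tr}K}{d}I,\ W-\frac{\omega_0}2A\Big\rangle\le\frac{\omega_0}2(T+S_1S_2)\le\omega_0T_0.$$
Differentiating $-\log e_d(-\sigma(u))$ shows that the left side equals $T_0\sigma'/\sigma$. Hence $\sigma'\le\omega_0\sigma=w(\sigma)$. On the other hand,
$$\sigma'=w(\sigma)+f_u'(r(u))\,r'(u),\qquad f_u'>0.$$
Therefore $r'(u)\le0$, with strict inequality unless $C_u\cong E_d(-\sigma(u))$.

By (10), $r$ is identically equal to $\rho$. Thus $C_u\cong E_d(-f_u(\rho))$ for $0<u<1$. Since $f_u$ is odd and one-to-one, $P\cong E_d(-\rho)$. $\square$

*Proof of Theorem 3.2.* Fix $\Delta$, and put $l_d=e_d(f(\rho_+))$ and $u_d=e_d(f(\rho_-))$, with $\rho_\pm$ computed in dimension $d$. We have $e_d(\beta/(d-1))\to(1+\beta)e^{-\beta}$ locally uniformly. These functions are strictly monotone on each side of zero in the relevant range, so $(d-1)\rho_\pm\to\beta_\pm$. As $f'(0)=a$,
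$$l_d\to(1+a\beta_+)e^{-a\beta_+},\qquad u_d\to(1+a\beta_-)e^{-a\beta_-}.$$

Replacing $P$ by the direct sum $P\oplus(1)$ changes neither $\det P$ nor $\det D$. Since $\Delta_d\to0$, Theorem 3.1 shows that any given $\det D$ lies in $[l_d,u_d]$ for all large $d$. The equality statements of that Theorem, applied to $E_d(\rho_\pm)\oplus(1)$, show that $u_d$ is strictly increasing and that $l_d$ is eventually strictly decreasing. Hence $\det D$ lies strictly between the two limits.

It remains to show that every intermediate value occurs. Let $d\ge3$, and let $A$ be symmetric with zero diagonal and $\|A\|=1$. While $I+tA$ is positive definite, $\log\det(I+tA)$ is strictly concave in $t$. Its value and derivative vanish at $t=0$, and it tends to $-\infty$ at the boundary. So there is a unique $t(A)>0$ in this range with $\det(I+t(A)A)=\Delta$, and $t(A)$ is continuous by the implicit function theorem. The correlation matrices of order $d$ and determinant $\Delta$ are therefore a continuous image of a connected sphere. Thus $\det D$ takes every value in $[l_d,u_d]$. Letting $d\to\infty$ and dividing by $\Delta$ completes the proof. $\square$

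*Proof of Corollary 3.3.* Since $1+a\beta_+>(1+\beta_+)^a$, Theorem 3.2 gives $\det D>\Delta^a$. Hadamard's inequality gives $\det D<1$. Finally, the infimum of $\det D$ over all dimensions is $(1+a\beta_+)e^{-a\beta_+}$, and
$$\frac{\log\{(1+a\beta_+)e^{-a\beta_+}\}}{\log\Delta}\to a\qquad\text{as }\Delta\to0.$$
So for any $b<a$, the inequality $\det D\ge\Delta^b$ fails for some $P$. $\square$
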